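# The Exact Minimax Risk of Operator Learning and the Optimality of Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax risk of regression with outputs in an infinite-dimensional Hilbert space exactly, for every sample size, noise level and design. The result covers classes described by convex constraints on the inner products of their outputs, such as Lipschitz, Hölder and bounded linear operators. The minimax risk equals the largest learning curve of a scalar Gaussian process whose covariance satisfies the constraints, and kernel ridge regression attains it (as a limit when there is no noise). No method therefore improves on the best kernel in the worst case, even by a constant factor. We use this identity to find the leading constant of the minimax risk for Lipschitz operators under product measures with polynomially decaying variances. For $L$-Lipschitz operators acting on Brownian paths, the minimax root mean squared error is asymptotic to $\pi L/(2\log n)$.

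## 1. Introduction

Operator learning is regression with outputs in an infinite-dimensional space. Its minimax theory has so far been developed one class of operators at a time, and up to constants or larger factors. We observe

$$y_i=F(x_i)+\xi_i,\qquad i=1,\dots,n,\tag{1}$$

where $F$ belongs to a class $\mathcal F$ of maps from a metric space $E$ to a Hilbert space $\mathcal Y$. The noise is centred, with $\mathbb E\|\xi_i\|^2\le\sigma^2$. The goal is to estimate $F$ in $L_2(\mu;\mathcal Y)$ for a probability measure $\mu$ on $E$.

One of the simplest estimators is kernel ridge regression (KRR). Given a scalar kernel $k$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$, it returns

$$\hat F_k=\operatorname*{argmin}_{G\in\mathcal Y\otimes\mathcal H_k}\ \sum_{i=1}^n\|y_i-G(x_i)\|^2+\sigma^2\|G\|^2_{\mathcal Y\otimes\mathcal H_k}.\tag{2}$$

We ask what the minimax risk is, and how much is lost by using (2) instead of a nonlinear method such as a neural operator. For real outputs the loss can be a power of $n$, even on symmetric convex classes (Donoho and Johnstone, 1998). This fact underlies known separations between neural networks and kernels (Suzuki, 2019). We show that for infinite-dimensional outputs nothing is lost.

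**Relevant applications.** Model (1) covers surrogate models for partial differential equations, functional response regression and the estimation of conditional mean embeddings. In the first of these, Batlle et al. (2024) found experimentally that kernel methods are competitive with neural operators.

**Related work.** Optimal or nearly optimal rates are known for vector-valued interpolation spaces (Li et al., 2024) and for holomorphic maps (Hoang et al., 2026). Rates for Lipschitz operators are studied by Kovachki et al. (2024), Adcock et al. (2024, 2025) and Liu (2026). Brugiapaglia et al. (2026, Section 4) pose the open problem of characterising minimax rates for operator learning in a way that accounts for the noise level. Table 1 gives an overview, and Section 7 gives details.

**Contributions of this work.**

- ***Exact minimax risk.*** For every $n$, every $\sigma\ge0$ and every design, the minimax risk is the maximum of a Gaussian process learning curve over a convex set of kernels (Theorems 1 and 2). This gives the requested characterisation in variational form, with no unspecified constants.
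- ***Optimality of KRR.*** For $\sigma>0$, estimator (2) with the maximising kernel is exactly minimax among all estimators. The class $\mathcal F$ need not be a ball of a Hilbert space.
- ***Adaptive sampling.*** With noisy queries from a compact set, choosing the inputs adaptively does not lower the minimax risk (Theorem 3).
- ***A spectral description.*** For bounded classes and $\sigma>0$, the covariance spectra of the outputs determine the minimax risk up to an explicit factor (Theorem 4).
- ***Lipschitz operators.*** We find the leading constant of the minimax risk under product measures with polynomially decaying variances (Theorem 5). We evaluate it for Gaussian measures (Proposition 1), and also find the constant for finite-dimensional inputs (Corollary 2).

| | Outputs | Class | Precision |
|---|---|---|---|
| Pinsker (1980) | real | ellipsoids | leading constant |
| Pathak et al. (2024) | real | ellipsoids | factor 4, every $n$ |
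| Li et al. (2024) | Hilbert | interpolation space balls | rate |
| Adcock et al. (2025), Liu (2026) | Hilbert | Lipschitz | rate bounds |
| This work | infinite-dimensional Hilbert | all Gram classes | equality, every $n$ and $\sigma$ |
| This work | infinite-dimensional Hilbert | Lipschitz | leading constant |

*Table 1: Minimax results under squared loss. The observation models differ between rows.*

**Organisation of this paper.** Section 2 fixes the setting and Section 3 defines the classes. Sections 4 and 5 state the upper and lower bounds. Section 6 treats Lipschitz operators, and Section 7 compares our results with earlier work. The proofs are in the appendices.

## 2. Mathematical Preliminaries

Throughout, $E$ is a separable metric space, $\mu$ is a Borel probability measure on $E$, and $X\sim\mu$. The output space $\mathcal Y$ is a separable real Hilbert space of infinite dimension, and $\|\cdot\|_\mu$ is the norm of $L_2(\mu;\mathcal Y)$. A kernel is a symmetric positive semidefinite function on $E\times E$. We write $k'\preceq k$ if $k-k'$ is a kernel.

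**Designs and risks.** A design is a distribution $Q$ of $\mathbf x=(x_1,\dots,x_n)$. This includes fixed inputs, dependent inputs and covariate shift. We require that, given $\mathbf x$ and $\xi_1,\dots,\xi_{i-1}$, the variable $\xi_i$ has mean zero and second moment at most $\sigma^2$. Set

$$R_n(Q)=\inf_{\hat F}\ \sup_{F\in\mathcal F,\ \text{noise}}\ \mathbb E\|\hat F-F\|_\mu^2,\qquad R_n=R_n(\mu^{\otimes n}).$$

The infimum is over all measurable, possibly randomised, estimators.

An adaptive strategy chooses each $x_i$ from a set $A\subseteq E$, as a function of a random seed and the earlier observations. The noise condition then holds given the seed and those observations. We write $R_n^{\rm ad}(A)$ for the minimax risk when the infimum also ranges over such strategies. In particular, $R_n^{\rm ad}(E)\le R_n$.

**Gram kernels and spectra.** The Gram kernel of a Hilbert-valued map $F$ is

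$$k_F(x,x')=\langle F(x),F(x')\rangle.$$

We use the identification of $L_2(\mu;\mathcal Y)$ with $\mathcal Y\otimes L_2(\mu)$ (see Li et al., 2024, Section 2). Under it, $F$ is the Hilbert–Schmidt operator $e\mapsto\mathbb E[e(X)F(X)]$. Hence $T_F=\mathbb E[F(X)\otimes F(X)]$ and the integral operator $L_F$ with kernel $k_F$ have the same nonzero eigenvalues $\omega_1(F)\ge\omega_2(F)\ge\cdots$. Moreover,

$$\langle e,L_Fe\rangle=\|\mathbb E[e(X)F(X)]\|^2.$$

The tail $\tau_N(F)=\sum_{j>N}\omega_j(F)$ is the least mean squared distance from $F(X)$ to a subspace of dimension at most $N$. Thus $\tau_N^{1/2}$ is 1-Lipschitz on $L_2(\mu;\mathcal Y)$.

If $h\ge0$ is concave with $h(0)=0$, and $(e_l)$ is any orthonormal basis of $L_2(\mu)$, Jensen's inequality gives

$$\sum_jh(\omega_j(F))\le\sum_lh(\langle e_l,L_Fe_l\rangle).\tag{3}$$

**Learning curves.** For a kernel $k$, inputs $\mathbf x$, a test point $x$ and $a\in\mathbb R^n$, let

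$$J_k(a)=k(x,x)-2\sum_ia_ik(x_i,x)+\sum_{i,j}a_ia_jk(x_i,x_j)+\sigma^2|a|^2.$$

Then $v_k(x\mid\mathbf x)=\min_aJ_k(a)$ is the posterior variance at $x$ of a centred scalar Gaussian process with covariance $k$, observed at $\mathbf x$ with $N(0,\sigma^2)$ noise. Its learning curve is

$$V(k,\mathbf x)=\int v_k(x\mid\mathbf x)\,d\mu(x),\qquad V(k,Q)=\int V(k,\mathbf x)\,dQ(\mathbf x).$$

For $\sigma>0$ the minimiser is $a^k=(\mathbf K+\sigma^2I)^{-1}(k(x_i,x))_i$, where $\mathbf K=(k(x_i,x_j))_{i,j}$. Estimator (2) equals $\hat F_k(x)=\sum_ia^k_iy_i$.

For a Gram kernel we have

$$J_{k_F}(a)=\Big\|F(x)-\sum_ia_iF(x_i)\Big\|^2+\sigma^2|a|^2,\tag{4}$$

$$V(k_F,\mathbf x)=\operatorname{tr}\big(T_F(I-M)\big),\qquad M=S(S+\sigma^2I)^{-1},\quad S=\sum_iF(x_i)\otimes F(x_i).\tag{5}$$

When $\sigma=0$, $M$ denotes the projection onto the range of $S$.

## 3. Description of Operator Classes by Gram Kernels

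Smoothness conditions on $F$ usually bound norms of linear combinations of its values. Such conditions are linear inequalities in $k_F$.

**Definition 1 (Gram class).** A Gram class is a set $\mathcal F=\{F:E\to\mathcal Y\mid k_F\in\mathcal K\}$, where $\mathcal K$ is a nonempty set of kernels with two properties.

- **(CVX)** $\mathcal K$ is convex and closed under pointwise convergence. It contains every kernel $k'$ with $k'\preceq k$ for some $k\in\mathcal K$.
- **(REG)** The envelope $b(x)=\sup_{k\in\mathcal K}k(x,x)^{1/2}$ is finite everywhere and belongs to $L_2(\mu)$. For each $x$,
$$\sup_{k\in\mathcal K}\big[k(x,x)-2k(x,x')+k(x',x')\big]\to0\quad\text{as }x'\to x.$$

By (REG), each $k\in\mathcal K$ is continuous. Its RKHS is therefore separable and embeds isometrically in $\mathcal Y$. So every $k\in\mathcal K$ equals $k_F$ for some $F\in\mathcal F$.

Any family of constraints of the form $\|\sum_lc_lF(z_l)\|\le r$, with finite sums, gives a set satisfying (CVX).

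**Example 1 (Lipschitz and Hölder operators).** For $0<s\le1$, the constraints $\|F(x)\|\le B$ and $\|F(x)-F(x')\|\le L\,d(x,x')^s$ define a Gram class.

**Example 2 (Linear operators and RKHS balls).** Let $\phi$ be a continuous map from $E$ to a Hilbert space, with $\mathbb E\|\phi(X)\|^2<\infty$. The map $F=W\phi$ has Gram kernel $\langle\phi(x),W^*W\phi(x')\rangle$. The condition $\|W\|_{\rm op}\le B$ gives $\mathcal K=\{k:k\preceq B^2k_\phi\}$. The condition $\operatorname{tr}W^*W\le B^2$ gives a ball of a vector-valued RKHS. Both are Gram classes.

**Example 3 (Any symmetric convex scalar class).** Let $\mathcal B$ be a symmetric convex set of real functions. Suppose that it is closed under pointwise convergence, is equicontinuous, and has a finite envelope in $L_2(\mu)$. Let $\mathcal F$ consist of the maps with $\langle F(\cdot),u\rangle\in\mathcal B$ for all $\|u\|\le1$. By the bipolar theorem, this is equivalent to

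$$\Big\|\sum_lc_lF(z_l)\Big\|\le\sup_{f\in\mathcal B}\sum_lc_lf(z_l)\quad\text{for all finite sums}.$$

So $\mathcal F$ is a Gram class. One may take for $\mathcal B$ a Besov ball on which scalar kernel methods are polynomially suboptimal.

## 4. Upper Bound

**Theorem 1 (Risk of KRR).** Let $\mathcal F$ be a Gram class, $n\ge1$, $\sigma\ge0$, and let $Q$ be any design. Then $V(\cdot,Q)$ attains its maximum over $\mathcal K$. Let $k_*$ be a maximiser.

1. If $\sigma>0$, then for every $F\in\mathcal F$ and every admissible noise,
$$\mathbb E\|\hat F_{k_*}-F\|_\mu^2\le V(k_*,Q).$$
2. If $\sigma=0$, then for every $\varepsilon>0$, KRR with a suitable kernel and ridge parameter has worst-case risk at most $V(k_*,Q)+\varepsilon$.

**Remark 1 (The kernel).** The kernel $k_*$ depends on $\mathcal F$, $\mu$, $Q$ and $\sigma$, but not on the data or the target. It solves a concave maximisation problem. We do not claim that it has a closed form or is efficiently computable in general.

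## 5. Lower Bound

**Theorem 2 (Exact minimax risk).** For every Gram class, every $n\ge1$, every $\sigma\ge0$ and every design $Q$,

$$R_n(Q)=\max_{k\in\mathcal K}V(k,Q).\tag{6}$$

In particular, $\hat F_{k_*}$ is exactly minimax when $\sigma>0$.

**Remark 2 (Noise and dimension).** The minimax risk includes a supremum over the noise distribution. The lower bound uses only noise $N(0,\sigma^2I_D/D)$ and targets with values in a subspace of dimension $D$. The proof shows that the minimax risk with $D$ outputs converges to (6) as $D\to\infty$. We do not assert (6) for a single fixed noise covariance.

The function $V$ is monotone for $\preceq$. When $\mathcal K$ has a largest element, that element is therefore a maximiser. Example 2 and (5) give the following.

**Corollary 1 (Bounded linear operators).** Let $\sigma>0$ and $\mathcal F=\{W\phi:\|W\|_{\rm op}\le B\}$. Ridge regression on the features $\phi$, with penalty $\sigma^2/B^2$, is exactly minimax, and

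$$R_n(Q)=\mathbb E\operatorname{tr}\Big[T_\phi\Big(B^{-2}I+\sigma^{-2}\sum_i\phi(x_i)\otimes\phi(x_i)\Big)^{-1}\Big].$$

The lower bound extends to learners that choose their inputs.

**Theorem 3 (Adaptive sampling).** Let $\mathcal F$ be a Gram class, $\sigma>0$, and let $A\subseteq E$ be compact and nonempty. Then

$$R_n^{\rm ad}(A)=\max_{k\in\mathcal K}\inf_{\mathbf x\in A^n}V(k,\mathbf x)=\inf_QR_n(Q),$$

where $Q$ ranges over finitely supported designs on $A^n$.

Identity (6) allows us to bound the minimax risk one target at a time, using weights adapted to that target. Define

$$w(N)=\sup_{F\in\mathcal F}\tau_N(F),\qquad\Phi(s)=\sup_{F\in\mathcal F}\sum_j\frac{s\,\omega_j(F)}{s+\omega_j(F)},\qquad\Phi(0)=0.$$

**Theorem 4 (Spectral description).** Let $\mathcal F$ be a Gram class with $b\le B$, where $B>0$. Put $n_\sigma=nB^2/(B^2+\sigma^2)$.

1. We have $\Phi(\sigma^2/n)\le R_n\le\Phi((\sigma^2+B^2)/n)$.
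2. For every $N\ge0$,
$$w(\lceil n_\sigma\rceil)\le R_n^{\rm ad}(E)\le R_n\le w(N)+NB^2/n_\sigma.$$
3. If $\mu$ has compact support and $\sigma>0$ is fixed, then $R_n=(1+o(1))\,\Phi(\sigma^2/n)$.

Since $\Phi(cs)\le c\,\Phi(s)$ for $c\ge1$, the two sides in part 1 differ by at most the factor $1+B^2/\sigma^2$.

## 6. Example: Lipschitz Operators

In this section $\mathcal F$ is the class of $L$-Lipschitz maps $F:E\to\mathcal Y$ with $\sup_x\|F(x)\|\le B$. The constants $L,B>0$ are fixed.

First let $E=\ell_2$ and $X=(\sqrt{\lambda_i}Z_i)_{i\ge1}$. We assume the following.

- **(PRD)** The $Z_i$ are independent with a common law $\nu$, which has a finite fourth moment and is not a point mass. The $\lambda_i$ are positive, and $i^\alpha\lambda_i\to\lambda\in(0,\infty)$ for some $\alpha>1$.

The leading constant comes from a problem in one variable. For a Hilbert-valued map $f$ on $\operatorname{supp}\nu$ with $\mathbb E\|f(Z_1)\|^2=1$, let

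$$\mathcal S(f)=\sum_j\omega_j(f)\log\frac1{\omega_j(f)}$$

be the entropy of its spectrum under $\nu$. Define

$$g(u)=\sup\big\{\mathcal S(f):\ \|f(z)\|=1\text{ for all }z,\ \operatorname{Lip}(f)^2\le u\big\},\qquad c_{\nu,\alpha}=\int_0^\infty g(v^{-\alpha})\,dv.$$

**Theorem 5 (Leading constant).** Under (PRD), we have $0<c_{\nu,\alpha}<\infty$. As $n_\sigma\to\infty$, uniformly in $\sigma\ge0$, both $R_n$ and $R_n^{\rm ad}(E)$ equal

$$(1+o(1))\,\lambda L^2\Big(\frac{c_{\nu,\alpha}}{\log n_\sigma}\Big)^{\alpha}.$$

The theorem includes $\sigma=0$, and a learner can add noise to noiseless data. The same asymptotics, with $\log n$, therefore hold for independent noise from any fixed centred distribution with finite variance.

**Proposition 1 (Gaussian inputs).** Let $\nu=N(0,1)$, and let $r>0$ solve $r(r+1)=u$. Then

$$g(u)=(r+1)\log(r+1)-r\log r,$$

and the supremum is attained by the feature map of the kernel $e^{-u(z-z')^2/2}$. Consequently,

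$$c_{\nu,\alpha}=\int_0^\infty y\,\big(2\sinh(y/2)\big)^{2/\alpha-2}\,dy,\qquad c_{\nu,2}=\frac{\pi^2}2.$$

Brownian motion in $L_2[0,1]$ has $\alpha=2$ and $\lambda=\pi^{-2}$. For fixed $\sigma$ we obtain

$$\sqrt{R_n}\sim\frac{\pi L}{2\log n}.$$

**Remark 3 (One output direction is not enough).** For Gaussian $\nu$, a real-valued $L$-Lipschitz function has Hermite coefficients satisfying $\sum_\gamma(\sum_i\gamma_i/\lambda_i)f_\gamma^2\le L^2$. The number of multi-indices with $\sum_i\gamma_i/\lambda_i\le\Lambda$ is at most

$$\inf_{\theta>0}e^{\theta\Lambda}\prod_i(1-e^{-\theta/\lambda_i})^{-1}\le\exp\big(C\Lambda^{1/(\alpha+1)}\big).$$

Estimating these coefficients by sample means gives risk $O((\log n)^{-\alpha-1})$ for fixed $\sigma$. A lower bound obtained by projecting onto one output direction thus loses at least a factor of order $\log n$.

For finite-dimensional inputs the rate is polynomial, and the constant is again explicit.

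**Corollary 2 (Lipschitz maps on the torus).** Let $E=\mathbb R^d/\mathbb Z^d$ with its flat metric and uniform measure, and fix $\sigma>0$. If $\Omega_d$ is the volume of the Euclidean unit ball, then

$$R_n\sim\Big(\frac{\Omega_d\,\sigma^2}{(d+1)\,n}\Big)^{\frac2{d+2}}\Big(\frac{(d+2)L^2}{4\pi^2}\Big)^{\frac d{d+2}}.$$

## 7. Related Work

The closest result to (6) is that of Pathak et al. (2024). For real outputs, an ellipsoidal constraint and a general random design, they determine the minimax risk within a factor of 4 by maximising a Gaussian Bayes risk. Leading constants for ellipsoids go back to Pinsker (1980). Dicker (2016) and Lu et al. (2024) obtain such constants in high-dimensional regression. Donoho et al. (1990) show that linear estimators are within a constant factor of optimal on orthosymmetric, quadratically convex sets.

Our lower bound follows Pinsker's use of a Gaussian prior that concentrates on the class. Here the concentration comes from the output dimension. It therefore holds at fixed $n$ and for all constraints in Definition 1 simultaneously.

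The saddle-point argument in Appendix A is classical for linear estimators (Verdú and Poor, 1984; Pilz, 1986). Obtaining convexity from orthogonal sums is standard for 2-summing operators and Lipschitz extension (Pietsch, 1967; Ball, 1992). For noiseless fixed designs, (6) is closely related to the extension theorem for 2-summing operators. Theorem 3 uses the fact that adaptation does not help under a Gaussian prior (Traub et al., 1988). For a single kernel, the bounds behind parts 1 and 2 of Theorem 4 are versions of those of Micchelli and Wahba (1981), Opper and Vivarelli (1999) and Ferrari-Trecate et al. (1999).

Li et al. (2024) prove optimal rates for vector-valued KRR using tensor products, with a lower bound obtained by projection onto one output direction. Remark 3 shows that this reduction is not sharp for Lipschitz operators. For that class, Kovachki et al. (2024) and Adcock et al. (2024, 2025) rule out algebraic rates, and Liu (2026) studies sharp rates under product measures. We claim no novelty for the order in Theorem 5. Its contribution is the leading constant, which to our knowledge was unknown.

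The quantity $\mathcal S$ is the von Neumann entropy of a kernel covariance operator (Bach, 2023). Appendix D uses a form of its subadditivity (Araki and Lieb, 1970) and the maximum entropy property of Gaussian states (Holevo et al., 1999). We prove the versions we need. Treating tensor product eigenvalues through sums of independent variables follows Lifshits and Tulyakova (2006).

# Appendices

Appendix A proves the upper bound and Appendix B the lower bounds. Appendix C proves the spectral description. Appendices D and E treat Lipschitz operators.

## A. Proof of Theorem 1

**Step 1: a maximiser exists.** The set $\mathcal K$ is closed and pointwise bounded, so it is compact for pointwise convergence. By (REG), convergence on pairs from a countable dense subset of $E$ implies convergence everywhere. Thus $\mathcal K$ is metrisable.

The map $k\mapsto v_k(x\mid\mathbf x)$ is an infimum of continuous affine functions. It is therefore concave and upper semicontinuous. Taking $a=0$ shows that $0\le v_k(x\mid\mathbf x)\le b(x)^2$. By the reverse Fatou lemma, $V(\cdot,Q)$ is upper semicontinuous. It is also concave and finite, and it attains its maximum.

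**Step 2: the case $\sigma>0$.** Fix $F\in\mathcal F$. For $\theta\in(0,1)$ put $k_\theta=(1-\theta)k_*+\theta k_F\in\mathcal K$. Since $J_k$ is affine in $k$,

$$v_{k_\theta}=(1-\theta)J_{k_*}(a^{k_\theta})+\theta J_{k_F}(a^{k_\theta})\ge(1-\theta)v_{k_*}+\theta J_{k_F}(a^{k_\theta}).$$

Integrate against $\mu\otimes Q$ and use $V(k_\theta,Q)\le V(k_*,Q)$. This gives

$$\iint J_{k_F}(a^{k_\theta})\,d\mu\,dQ\le V(k_*,Q).$$

As $\theta\downarrow0$, the weights $a^{k_\theta}$ converge pointwise to $a^{k_*}$, because $\sigma>0$. By Fatou's lemma, the same inequality holds for $a^{k_*}$.

Given $\mathbf x$, the noise variables are centred and uncorrelated. Hence (4) gives

$$\mathbb E\big[\|\hat F_{k_*}(x)-F(x)\|^2\mid\mathbf x\big]\le J_{k_F}(a^{k_*}).$$

Integration proves part 1.

**Step 3: the case $\sigma=0$.** Write $V_\delta$ for $V(\cdot,Q)$ at noise level $\delta$. Noiseless data are admissible at every level $\delta>0$. So Step 2 gives a KRR estimator with risk at most $\max V_\delta$.

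Let $r=\lim_{\delta\downarrow0}\max V_\delta$. The sets $\{V_\delta\ge r\}$ are nonempty, compact and nested, so they have a common point $k$. By dominated convergence, $V_0(k)=\lim_{\delta\downarrow0}V_\delta(k)\ge r$. Thus $r\le\max V_0$, which proves part 2. ∎

## B. Proofs of Theorems 2 and 3

We multiply a fixed target by a tall Gaussian matrix. The matrix is almost an isometry, so after a slight shrinkage the product stays in the class with high probability. Its coordinates are independent Gaussian processes.

**Lemma 1.** Let $F\in\mathcal F$ take values in a finite-dimensional subspace. For every $\sigma\ge0$, every design $Q$ and every nonempty $A\subseteq E$,

$$R_n(Q)\ge V(k_F,Q),\qquad R_n^{\rm ad}(A)\ge\inf_{\mathbf x\in A^n}V(k_F,\mathbf x).$$

**Proof.** Identify the subspace with $\mathbb R^m$, and identify some $D$-dimensional subspace of $\mathcal Y$ with $\mathbb R^D$. Fix $\eta\in(0,1)$. Let $W$ be a $D\times m$ matrix with independent $N(0,(1-\eta)/D)$ entries. Generate data from the target $WF$, with independent noise $N(0,\sigma^2I_D/D)$.

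Fix a sampling strategy and an estimator, with worst-case risk $\bar R$. Projecting $\hat F(x)$ onto the ball of radius $b(x)$ does not increase the loss for targets in $\mathcal F$. We may therefore assume $\|\hat F(x)\|\le b(x)$.

On the event $\|W\|_{\rm op}\le1$ we have $k_{WF}\preceq k_F$, so $WF\in\mathcal F$. Hence

$$\mathbb E\|\hat F-WF\|_\mu^2\le\bar R+\mathbb E\big[(1+\|W\|_{\rm op})^2\mathbf 1\{\|W\|_{\rm op}>1\}\big]\int b^2d\mu.\tag{7}$$

As $D\to\infty$, $W^\top W\to(1-\eta)I_m$ in probability. Also $\mathbb E\|W\|_{\rm op}^4\le\mathbb E\|W\|_{\rm HS}^4\le3m^2$. By Cauchy–Schwarz, the last term in (7) tends to zero. It does not depend on the estimator.

Given the seed and the first $i$ observations, the rows of $W$ are independent Gaussian vectors. Their covariance is the one obtained by treating $x_1,\dots,x_i$ as fixed. This follows by induction: $x_{i+1}$ is determined by the conditioning variables, and $y_{i+1}$ adds one linear observation of each row, with independent Gaussian noise that may be zero.

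Each coordinate of $WF$ has prior covariance $(1-\eta)k_F/D$ and noise variance $\sigma^2/D$. The posterior variances of the $D$ coordinates at $x$ therefore sum to $v_{(1-\eta)k_F}(x\mid\mathbf x)$. Since $J_{(1-\eta)k_F}\ge(1-\eta)J_{k_F}$,

$$\mathbb E\|\hat F-WF\|_\mu^2\ge(1-\eta)\,\mathbb E\,V(k_F,\mathbf x).$$

For a design $Q$, the last expectation is $V(k_F,Q)$. For an adaptive strategy, it is at least the infimum over $A^n$. Let $D\to\infty$ and then $\eta\downarrow0$. ∎

**Proof of Theorem 2.** Take $k=k_F\in\mathcal K$. Let $P_m$ project onto the first $m$ vectors of an orthonormal basis of $\mathcal Y$. Then $k_m=k_{P_mF}\preceq k$, so $P_mF\in\mathcal F$. We claim that $\liminf_mv_{k_m}\ge v_k$ pointwise.

For $\sigma>0$, this holds because $v_k$ is continuous in the finitely many kernel values involved.

For $\sigma=0$, let $U$ be the span of $F(x_1),\dots,F(x_n)$. We can write $v_{k_m}=\|P_m(F(x)-u_m)\|^2$, with $u_m\in U$ and $\|P_mu_m\|\le\|F(x)\|$. Since $P_m\to I$ uniformly on the unit ball of $U$, the sequence $u_m$ is eventually bounded and $(I-P_m)(F(x)-u_m)\to0$. Thus $\liminf_mv_{k_m}\ge\operatorname{dist}(F(x),U)^2=v_k$.

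Lemma 1 and Fatou's lemma give $R_n(Q)\ge V(k,Q)$. Theorem 1 gives the matching upper bound. ∎

**Proof of Theorem 3.** We use the following case of Fan's (1953) minimax theorem. Suppose that a real function is concave and upper semicontinuous in a variable from a compact convex set, and convex in a variable from a convex set. Then the maximum over the first variable and the infimum over the second can be exchanged.

By Step 1 of Appendix A, this applies to $V(k,Q)$. Every finitely supported design on $A^n$ is an adaptive strategy, so

$$R_n^{\rm ad}(A)\le\inf_QR_n(Q)=\inf_Q\max_kV(k,Q)=\max_k\inf_{\mathbf x\in A^n}V(k,\mathbf x).$$

Conversely, take $k=k_F$ and $k_m$ as above. The set $F(A)$ is compact, so $P_mF\to F$ uniformly on $A$. Since $\sigma>0$, for each $x$ we have

$$\sup_{\mathbf x\in A^n}|v_{k_m}(x\mid\mathbf x)-v_k(x\mid\mathbf x)|\to0.$$

By dominated convergence, $V(k_m,\cdot)\to V(k,\cdot)$ uniformly on $A^n$. Lemma 1 completes the proof. ∎

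## C. Proof of Theorem 4

Fix $F\in\mathcal F$, and write $T=T_F$ and $\omega_j=\omega_j(F)$.

**Part 1, lower bound.** We may assume $\sigma>0$. Let $u_j$ be unit eigenvectors of $T$. In (5) we have $I-M=(I+S/\sigma^2)^{-1}$ and $\mathbb ES=nT$. Two applications of Jensen's inequality give

$$\mathbb E\langle u_j,(I-M)u_j\rangle\ge\mathbb E\,\frac1{1+\langle u_j,Su_j\rangle/\sigma^2}\ge\frac1{1+n\omega_j/\sigma^2}.$$

Multiply by $\omega_j$, sum over $j$, and apply (6).

**Part 1, upper bound.** Put $s=(\sigma^2+B^2)/n$. In (4), use the weights

$$a_i=\tfrac1n\big\langle F(x),(T+sI)^{-1}F(x_i)\big\rangle.$$

The vector $\sum_ia_iF(x_i)$ has mean $T(T+sI)^{-1}F(x)$ and variance at most $nB^2\,\mathbb Ea_1^2$. The noise term in (4) has mean $n\sigma^2\,\mathbb Ea_1^2$. Integrating over $x$ gives

$$V(k_F,\mu^{\otimes n})\le\sum_j\frac{s^2\omega_j}{(s+\omega_j)^2}+s\sum_j\frac{\omega_j^2}{(s+\omega_j)^2}=\sum_j\frac{s\,\omega_j}{s+\omega_j}.\tag{8}$$

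Now apply (6). Note that (8) uses $\|F\|\le B$ only $\mu$-almost everywhere.

**Part 2.** The upper bound follows from part 1 and $\Phi(s)\le w(N)+Ns$.

For any inputs, $S$ has rank at most $n$ and trace at most $nB^2$. Hence $0\preceq M\preceq I$ and $\operatorname{tr}M\le n_\sigma$. For $\sigma>0$ the trace bound follows from concavity of $t\mapsto t/(t+\sigma^2)$, and for $\sigma=0$ it is the rank bound. It follows that $\operatorname{tr}(TM)$ is at most the sum of the $\lceil n_\sigma\rceil$ largest eigenvalues of $T$. Therefore

$$V(k_F,\mathbf x)\ge\tau_{\lceil n_\sigma\rceil}(F).$$

Apply this and Lemma 1 to $P_mF$, and let $m\to\infty$.

**Part 3.** If every $F\in\mathcal F$ vanishes $\mu$-almost everywhere, both sides are zero. Otherwise $\Phi(\sigma^2/n)\ge c/n$ for some $c>0$.

Fix $\eta>0$. By (REG), the support of $\mu$ is covered by finitely many balls of positive measure on which $\|F(x)-F(x')\|^2\le\eta/2$ for all $F\in\mathcal F$. Put $m=\lceil\sqrt n\rceil$. Except with probability $O(e^{-c'm})$, each ball contains at least $2\sigma^2/\eta$ of the first $m$ inputs. On this event, averaging within a ball in (4) shows that

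$$v_k(x\mid x_1,\dots,x_m)\le\eta\qquad\text{for all }k\in\mathcal K,\ x\in\operatorname{supp}\mu.$$

Let $k'$ be the posterior covariance kernel after these $m$ inputs. Then $k'\preceq k$, so $k'\in\mathcal K$, and $k'(x,x)\le\eta$ on the support. Conditioning $k$ on all inputs is the same as conditioning $k'$ on the remaining $n-m$. Applying (8) to $k'$ gives

$$R_n\le\Phi\Big(\frac{\sigma^2+\eta}{n-m}\Big)+O(e^{-c'\sqrt n})\le\big(1+\eta/\sigma^2+o(1)\big)\,\Phi(\sigma^2/n).$$

Let $\eta\downarrow0$ and use the lower bound in part 1. ∎

## D. Proof of Theorem 5

**Structure of the proof.** Write $c=c_{\nu,\alpha}$. We prove that

$$w(N)\sim\lambda L^2(c/\log N)^\alpha\qquad(N\to\infty).\tag{9}$$

Theorem 5 then follows from part 2 of Theorem 4, with $N=\lfloor n_\sigma/(\log n_\sigma)^{\alpha+1}\rfloor$. By rescaling inputs and outputs, we may assume $L=\lambda=1$ in (9). This changes only $B$.

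The lower bound uses a tensor product of maps of one variable. The upper bound splits an arbitrary Lipschitz operator into such maps. Constants denoted by $C$ depend only on $\nu$, $\alpha$ and $(\lambda_i)$.

### D.1 Maps of one variable

Fix $\beta_0\in(0,\min\{1/2,1/\alpha\})$ and $\beta_1\in(\max\{1/2,1/\alpha\},1)$, and let $Z\sim\nu$.

**Lemma 2.** Suppose that $\mathbb E\|f(Z)\|^2=1$ and $\operatorname{Lip}(f)^2\le u$. Then $\omega_j(f)\le Cu/j^2$ for $j\ge2$. For $p\in\{1,2\}$,

$$\sum_j\omega_j(f)\log^p\frac1{\omega_j(f)}\le\psi(u):=C\min\{u^{\beta_0},u^{\beta_1}\}.$$

**Proof.** Fix $z_0\in\operatorname{supp}\nu$. For $m\ge2$, split $[-\sqrt m,\sqrt m]$ into $m-1$ equal intervals. Let $q$ map the support points in each interval to one of them, and map all remaining points to $z_0$. For $m=1$, let $q\equiv z_0$.

The fourth moment assumption gives $\mathbb E|Z-q(Z)|^2\le C/m$. Since $f(q(Z))$ takes at most $m$ values, $\tau_m(f)\le Cu/m$. Taking $m=\lfloor j/2\rfloor$ proves the eigenvalue bound.

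Suppose that $u\le1$. For $j\ge2$, use $\omega\log^p(1/\omega)\le C\omega^{\beta_1}$. These terms sum to at most $Cu^{\beta_1}$. For $j=1$, use $\omega\log^p(1/\omega)\le C(1-\omega)$ and $1-\omega_1\le Cu$.

Suppose that $u\ge1$, and put $m=\lceil u\rceil$. We have $\omega\log^p(1/\omega)\le C\omega^{1-\beta_0}$, and

$$\sum_j\omega_j^{1-\beta_0}\le m^{\beta_0}+\sum_{j>m}(Cu/j^2)^{1-\beta_0}\le Cu^{\beta_0}.\qquad∎$$

The function $v\mapsto\psi(v^{-\alpha})$ is integrable on $(0,\infty)$, so $c<\infty$. For $u>0$, the map $z\mapsto(\cos\theta z,\sin\theta z)$ has two nonzero eigenvalues for a suitable $0<\theta\le\sqrt u$. Thus $g(u)>0$, and $c>0$.

If $h$ is nondecreasing and $0\le h\le\psi$, then as $t\downarrow0$,

$$t^{1/\alpha}\sum_ih(\lambda_i/t)=\int_0^\infty h\big(\lambda_{\lceil vt^{-1/\alpha}\rceil}/t\big)\,dv\longrightarrow\int_0^\infty h(v^{-\alpha})\,dv.\tag{10}$$

Indeed, the integrand converges almost everywhere and is bounded by $\psi(Cv^{-\alpha})$.

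We also need to relax the constraint $\|f\|=1$. For $\eta>0$ let

$$g_\eta(u)=\sup\Big\{\mathcal S(f):\ \mathbb E\|f(Z)\|^2=1,\ \mathbb E\big|\|f(Z)\|^2-1\big|\le\eta,\ \operatorname{Lip}(f)^2\le u\Big\}.$$

**Lemma 3.** As $\eta\downarrow0$, $c_\eta:=\int_0^\infty g_\eta(v^{-\alpha})\,dv$ tends to $c$.

**Proof.** Since $g\le g_\eta\le\psi$, it suffices to prove that $g_\eta(u)\to g(u)$ for each $u$. Choose maps $f_l$, feasible for $g_{1/l}(u)$, whose entropies converge to $\lim_{\eta\downarrow0}g_\eta(u)$.

They satisfy $\|f_l(z)\|\le1+\sqrt u\,\mathbb E|z-Z|$. Their Gram kernels are thus locally bounded and equicontinuous. Along a subsequence they converge pointwise to the Gram kernel of a map $f$ with $\operatorname{Lip}(f)^2\le u$. Fatou's lemma and continuity show that $\|f\|=1$ on $\operatorname{supp}\nu$.

By dominated convergence, the kernels converge in $L_2(\nu\otimes\nu)$. Each eigenvalue therefore converges. The bound $\omega_j\le Cu/j^2$ allows us to pass to the limit in the entropy. Hence $\lim_l\mathcal S(f_l)=\mathcal S(f)\le g(u)$. ∎

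### D.2 Lower bound in (9)

Fix $\eta\in(0,c)$ and put $t=((c-\eta)/\log N)^\alpha$. Choose $m$ with $\sum_{i>m}g(\lambda_i/t)\le1$. For $i\le m$, choose a map $f_i$ into a unit sphere with

$$\operatorname{Lip}(f_i)^2\le\lambda_i/t,\qquad\mathcal S(f_i)\ge g(\lambda_i/t)-2^{-i}.$$

For $x\in\ell_2$, write $z_i$ for its $i$th coordinate divided by $\sqrt{\lambda_i}$. When $z_1,\dots,z_m\in\operatorname{supp}\nu$, define

$$F(x)=\sqrt t\ f_1(z_1)\otimes\cdots\otimes f_m(z_m),$$

and embed the tensor product isometrically in $\mathcal Y$.

Numbers $\rho_i\in[-1,1]$ satisfy $1-\prod_i\rho_i\le\sum_i(1-\rho_i)$. Taking $\rho_i=\langle f_i(z_i),f_i(z_i')\rangle$ gives

$$\|F(x)-F(x')\|^2\le t\sum_{i\le m}\|f_i(z_i)-f_i(z_i')\|^2\le\|x-x'\|^2.$$

Kirszbraun's theorem extends a Lipschitz map from a subset of a Hilbert space into a Hilbert space, with the same constant. Extend $F$ to $\ell_2$ and project its values onto the ball of radius $B$. For large $N$ we have $t\le B^2$, so this produces a member of $\mathcal F$ that agrees with $F$ almost everywhere.

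The eigenvalues of $T_F$ are $t\prod_i\omega_{j_i}(f_i)$. Draw independent indices $j_i$ with distributions $(\omega_j(f_i))_j$, and put $U=\sum_i\log(1/\omega_{j_i}(f_i))$. By Lemma 2 and (10),

$$\mathbb EU=(c+o(1))\,t^{-1/\alpha},\qquad\operatorname{Var}U=O(t^{-1/\alpha}).$$

Let $h=\eta t^{-1/\alpha}/2$, so that $\log N+h=(c-\eta/2)t^{-1/\alpha}$. Any $N$ atoms of the product distribution have total mass at most

$$\mathbb P(U<\log N+h)+e^{-h}.$$

This tends to zero by Chebyshev's inequality. Therefore $w(N)\ge\tau_N(F)\ge(1-o(1))\,t$. Let $\eta\downarrow0$.

### D.3 Upper bound in (9)

Averaging $F\in\mathcal F$ over all coordinates after the $m$th preserves membership in $\mathcal F$. These averages converge to $F$ in $L_2(\mu;\mathcal Y)$. It therefore suffices to bound $\tau_N(F)$, uniformly in $m$, when $F$ depends on the first $m$ coordinates.

Fix $\eta>0$ and put $t=((c_\eta+\eta)/\log N)^\alpha$. Suppose that $\tau:=\tau_N(F)\ge t$. We derive a contradiction for large $N$.

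**Step 1: remove the leading directions.** Let $P$ project onto the orthogonal complement of the first $N$ eigenvectors of $T_F$. View $G=PF/\sqrt\tau$ as a function of $(z_1,\dots,z_m)$. Since $\omega_{N+1}(F)\le B^2/N$,

$$\mathbb E\|G\|^2=1,\qquad\|G\|^2\le B^2/t,\qquad\omega_1(G)\le B^2/(Nt).\tag{11}$$

For each $i$, let $f_i(z)\in L_2(\nu^{\otimes(m-1)};\mathcal Y)$ be the section of $G$ obtained by setting $z_i=z$. Then $\mathbb E\|f_i(Z)\|^2=1$ and $\operatorname{Lip}(f_i)^2\le\lambda_i/t$.

**Step 2: the sections have large total entropy.** Let $(e_{i,j})_j$ be an orthonormal eigenbasis of $L_{f_i}$ in $L_2(\nu)$, including its null space. Define

$$p(j_1,\dots,j_m)=\Big\|\mathbb E\Big[G(Z_1,\dots,Z_m)\prod_ie_{i,j_i}(Z_i)\Big]\Big\|^2.$$

By Parseval's identity, $p$ is a probability distribution. Its $i$th marginal is $j\mapsto\langle e_{i,j},L_{f_i}e_{i,j}\rangle$, which is the spectrum of $f_i$. Every atom of $p$ is at most $\omega_1(G)$. By (11) and subadditivity of Shannon entropy,

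$$\log\frac{Nt}{B^2}\le H(p)\le\sum_{i\le m}\mathcal S(f_i).\tag{12}$$

**Step 3: most sections have nearly constant norm.** The function $\|G\|^2$ is a probability density with respect to $\nu^{\otimes m}$, with marginal densities $\|f_i\|^2$. By (11), its relative entropy is at most $\log(B^2/t)$.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Pinsker's inequality therefore gives

$$\sum_{i\le m}\Big(\mathbb E\big|\|f_i(Z)\|^2-1\big|\Big)^2\le2\log(B^2/t).$$

So $\mathcal S(f_i)\le g_\eta(\lambda_i/t)$ for all but at most $2\eta^{-2}\log(B^2/t)$ indices. For each exceptional index, Lemma 2 gives $\mathcal S(f_i)\le Ct^{-\beta_0}$. Since $\beta_0<1/\alpha$, these indices contribute $o(t^{-1/\alpha})$ in total.

**Step 4: conclusion.** Combining this with (10) and (12), we obtain

$$\log N\le(c_\eta+o(1))\,t^{-1/\alpha},$$

where the $o(1)$ term does not depend on $F$ or $m$. This contradicts $\log N=(c_\eta+\eta)t^{-1/\alpha}$ for large $N$. Hence $w(N)\le((c_\eta+\eta)/\log N)^\alpha$ eventually. Let $\eta\downarrow0$ and apply Lemma 3. This proves (9) and Theorem 5. ∎

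## E. Evaluation of the Constants

**Proof of Proposition 1.** The feature map of $e^{-u(z-z')^2/2}$ has unit norm and squared Lipschitz constant at most $u$. Under $N(0,1)$ its eigenvalues are $r^j/(r+1)^{j+1}$, $j\ge0$ (Rasmussen and Williams, 2006, Section 4.3.1). This is the geometric distribution with mean $r$, and its entropy is the stated value of $g(u)$.

Conversely, let $f$ be feasible for $g(u)$. Put $\chi=\sqrt\varphi\,f$, where $\varphi$ is the standard normal density. The map $f$ is absolutely continuous and $\langle f,f'\rangle=0$ almost everywhere. Hence

$$\int z^2\|\chi\|^2dz=1,\qquad\int\|\chi'\|^2dz=\mathbb E\|f'(Z)\|^2+\tfrac14\le\kappa^2,\qquad\kappa:=r+\tfrac12.$$

The operator $-\kappa^{-1}\partial_z^2+\kappa z^2$ has an orthonormal eigenbasis $(h_j)_{j\ge0}$ of Hermite functions, with eigenvalues $2j+1$. The probabilities $p_j=\|\int\chi h_j\,dz\|^2$ thus satisfy $\sum_j(2j+1)p_j\le2\kappa$. Equivalently, their mean is at most $r$.

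Apply (3) with the basis $(h_j/\sqrt\varphi)$ of $L_2(\nu)$. This gives $\mathcal S(f)\le H(p)$. Among distributions on the nonnegative integers with mean at most $r$, the geometric distribution with mean $r$ has the largest entropy. This proves the formula for $g$.

By Fubini's theorem,

$$c_{\nu,\alpha}=\int_0^\infty u^{-1/\alpha}\,dg(u)=\int_0^\infty\big(r(r+1)\big)^{-1/\alpha}\log(1+1/r)\,dr.$$

Substitute $r=1/(e^y-1)$. Then $r(r+1)=(2\sinh(y/2))^{-2}$ and $dr=-r(r+1)\,dy$, which gives the stated integral. For $\alpha=2$ it equals $2\int_0^\infty y/\sinh y\,dy=\pi^2/2$. ∎

**Proof of Corollary 2.** By part 3 of Theorem 4, it suffices to evaluate $\Phi(s)$ as $s=\sigma^2/n\to0$. All sums below are over $l\in\mathbb Z^d$. Choose $\rho$ so that

$$4\pi^2s\sum_l|l|\,(\rho-|l|)_+=dL^2,\qquad\text{and put }q_l=(1-|l|/\rho)_+.\tag{13}$$

Take $F\in\mathcal F$, and let $\theta_l$ be the squared norm of its $l$th Fourier coefficient. Parseval's identity, applied to difference quotients in each coordinate, gives $4\pi^2\sum_l|l|^2\theta_l\le dL^2$. Apply (3) in the Fourier basis and use $s\theta/(s+\theta)\le(1-q)^2\theta+q^2s$. Together with (13), this gives

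$$\Phi(s)\le\frac{dL^2}{4\pi^2\rho^2}+s\sum_lq_l^2=s\sum_lq_l.$$

For the lower bound, set $\theta_l=s(\rho/|l|-1)_+$ for $l\ne0$, and

$$k(x,x')=\sum_{l\ne0}\theta_l\cos\big(2\pi l\cdot(x-x')\big).$$

The coefficients are invariant under permutations and sign changes of the coordinates of $l$. So by (13),

$$2k(x,x)-2k(x,x+h)\le4\pi^2\sum_{l\ne0}\theta_l(l\cdot h)^2=L^2|h|^2.$$

Moreover, $s\rho^{d+2}$ is bounded, so $k(x,x)=O(s\rho^d\log\rho)\to0$. Thus $k\in\mathcal K$ for small $s$. Its eigenvalues are the $\theta_l$, which gives $\Phi(s)\ge s\sum_{l\ne0}q_l$.

Finally, as $\rho\to\infty$,

$$\sum_lq_l\sim\frac{\Omega_d\,\rho^d}{d+1},\qquad\sum_l|l|(\rho-|l|)_+\sim\frac{d\,\Omega_d\,\rho^{d+2}}{(d+1)(d+2)}.$$

Solving (13) for $\rho$ and substituting into $\Phi(s)\sim s\sum_lq_l$ proves the claim. ∎
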